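# Composite Foster Pairs and Converse Theorems for a Class of Singularly Perturbed Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid inclusions with two time scales in the flows and random inputs in the jumps. Our certificate is a convex combination of two fixed functions, with a weight proportional to the small parameter $\varepsilon$. It implies uniform global asymptotic stability in probability, uniformly in small $\varepsilon$. It contains Poveda's composite Foster theorem, with its threshold corrected, and requires no quasi-steady state.

The main result is a converse. Assume that the data grow at most linearly, and that the jump map either commutes with dilations or depends on the random input in a totally bounded way, as it does for finitely valued inputs. Then robust stability in probability with linear gains, uniform in small $\varepsilon$, holds if and only if some inflation of the system has such a certificate with power-type bounds. For given gains and robustness margin, it suffices to know stability at one value of $\varepsilon$ below a non-explicit threshold, which depends on the flow map only through its growth bound. On bounded state spaces we also characterize robust recurrence, with no restriction on the noise.

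**Keywords:** Stochastic hybrid systems, singular perturbations, converse Lyapunov theorems.

## 1. Introduction

The composite Lyapunov method of Saberi and Khalil (1984) proves stability of a singularly perturbed system by adding a function for the reduced dynamics to a function for the boundary layer. Poveda (2023) extended it to the stochastic hybrid dynamical systems (SHDS) of Teel (2013). His main theorem gives sufficient conditions for *uniform global asymptotic stability in probability* (UGASp). Poveda and Abdelgalil (2025) supplied proofs, sharper recurrence results and applications. Both papers use a single function for all small $\varepsilon$. This is a real restriction: Example 1 below is a robustly stable system with no such function.

Other approaches compare the system with a limit model. Averaging gives semiglobal practical results for deterministic systems (Teel et al., 2003; Wang et al., 2012a), including those with hybrid boundary layers (Wang et al., 2012b). For deterministic linear switched systems with Hurwitz fast modes, Chitour et al. (2022) and Haidar et al. (2025) bound the limiting Lyapunov exponent, and the latter identify it under a dwell-time condition. Crisafulli and Teel (2026) study two-time-scale stochastic approximations of hybrid inclusions. Converse and robustness results such as Teel et al. (2014) and Subbaraman and Teel (2017) concern one fixed stochastic system, and do not describe how a certificate behaves as $\varepsilon\to0$.

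This paper identifies a composite certificate that is both sufficient and, for a broad class of systems, necessary. It has the form
$$E_\varepsilon=(1-\varepsilon/\varepsilon_0)\,U_0+(\varepsilon/\varepsilon_0)\,U_1 ,$$
where $U_0$ and $U_1$ satisfy inequalities that do not involve $\varepsilon$. We call $(U_0,U_1)$ a *Foster pair*. The results are as follows.

1. A Foster pair implies UGASp, uniformly in small $\varepsilon$ (Theorem 1). This strictly extends Theorem 1 of Poveda (2023), with its threshold corrected, and Theorem 1 of Poveda and Abdelgalil (2025).
2. Under linear growth and an assumption on the noise, Foster pairs of power type characterize robust UGASp with $\varepsilon$-independent linear gains (Theorem 2). The system may be nonlinear and set-valued. Its fast dynamics need not converge or be ergodic, and jumps may occur on either time scale.
3. Under the same assumptions, robust stability at one sufficiently small $\varepsilon$ implies it, with a smaller margin, for all small $\varepsilon$. The threshold is common to a whole class of systems (Theorem 3).
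4. On a bounded state space, Foster pairs characterize robust $\varepsilon$-uniform recurrence, for arbitrary noise (Theorem 4).

The sufficiency argument is short and follows the perturbed Lyapunov function idea of Blankenship and Papanicolaou (1978) and Kushner (1984). The contribution lies mainly in the converse statements. Their proofs use two known devices. One is to smooth the value function of an inflated system (Clarke et al., 1998; Teel and Praly, 2000; Krylov, 2000). The other is to glue functions by a regularized minimum, in the manner of Richberg (see Demailly, 2012, Ch. I). To our knowledge, the extraction of a pair from the singular limit and the single-parameter test are new.

## 2. Preliminaries

### 2.1 Notation

The closed unit ball is $\mathbb B$, and $|y|_{\mathcal A}$ is the distance from $y$ to $\mathcal A$. The class $\mathcal K_\infty$ has its usual meaning, and $\mathcal{PD}$ denotes the continuous positive definite functions on $\mathbb R_{\ge0}$. We abbreviate outer semicontinuous by OSC and locally bounded by LB.

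States are $y=(x,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$. For $f=(f_x,f_z)$, put $f^\varepsilon=(f_x,f_z/\varepsilon)$. If $U$ is Lipschitz near $y$, with Clarke directional derivative $U^\circ$, write
$$d_xU=U^\circ(y;(f_x,0)),\qquad d_zU=U^\circ(y;(0,f_z)).$$
For smooth $U$ these are $\langle\nabla_xU,f_x\rangle$ and $\langle\nabla_zU,f_z\rangle$. Recall that $U^\circ$ is sublinear both in $U$ and in the direction.

### 2.2 Stochastic hybrid dynamical systems

An SHDS flows according to $\dot y\in F(y)$ on $C$ and jumps according to $y^+\in G(y,v)$ on $D$. The inputs $\mathbf v_1,\mathbf v_2,\dots$ are i.i.d. with law $\mu$, and their set of values $\mathcal V$ is Borel. We impose the Basic Conditions of Teel (2013):

- $C$ and $D$ are closed.
- $F$ is OSC and LB, with nonempty convex values on $C$.
- $G$ is LB and nonempty on $D\times\mathcal V$, and $v\mapsto\operatorname{graph}G(\cdot,v)$ is measurable with closed values.

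We take $F$ to be empty off $C$ and $G$ to be empty off $D$, and we set
$$Y=C\cup D\cup G(D\times\mathcal V),\qquad \mathcal JU(y)=\int\sup_{g\in G(y,v)}U(g)\,\mu(dv).$$

A *random solution* $\mathbf y$ from $y_0$ is a random hybrid arc that obeys these dynamics, uses $\mathbf v_j$ at its $j$-th jump, and is causal. Causality means that the part of its graph with jump index at most $j$ is measurable with respect to $\mathcal F_j=\sigma(\mathbf v_1,\dots,\mathbf v_j)$. All statements concern all random solutions, maximal or not.

## 3. A Class of Singularly Perturbed SHDS

Given data $S=(C,F,D,G,\mu)$ and $\varepsilon>0$, let $S_\varepsilon$ be the system
$$y\in C,\quad(\dot x,\varepsilon\dot z)\in F(y);\qquad\qquad y\in D,\quad y^+\in G(y,v),\quad v\sim\mu. \tag{1}$$
Poveda (2023) takes $F$, $C$ and $D$ to be products, which we do not need. Since the number of jumps per unit time may be of order $1/\varepsilon$, we measure hybrid time by $t+\varepsilon j$.

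### 3.1 Boundary layer dynamics and Foster pairs

Our boundary layer system freezes $x$ during flows and retains all the jumps. In the following definition, $U_0$ does not increase in expectation along that system, while the decrease of $U_1$ compensates for the slow motion.

**Definition 1.** Let $\mathcal A$ be nonempty and compact. Let $U_0,U_1:\mathbb R^n\to\mathbb R$ be continuous, and Lipschitz near each point of $C\setminus\mathcal A$. They form a *Foster pair with parameter* $\varepsilon_0>0$ if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\rho\in\mathcal{PD}$ such that:

**(P1)** For $i=0,1$, $U_i\ge\alpha_1(|y|_{\mathcal A})$ on $Y$ and $U_i\le\alpha_2(|y|_{\mathcal A})$ on $C\cup D$.

**(P2)** For $y\in C\setminus\mathcal A$ and $f\in F(y)$,
$$d_zU_0\le0,\qquad \max\{d_xU_0,d_xU_1\}+\varepsilon_0^{-1}d_zU_1\le-\rho(|y|_{\mathcal A}).$$

**(P3)** For $y\in D$,
$$\mathcal JU_0\le U_0,\qquad \mathcal JU_1\le U_1-\varepsilon_0\rho(|y|_{\mathcal A}).$$

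The pair is of *power type* if $\alpha_1(s)=c_1s^p$, $\alpha_2(s)=c_2s^p$ and $\rho(s)=c_3s^p$, where $p,c_3>0$ and $c_2\ge c_1>0$. $\square$

### 3.2 Growth and robustness

For the converse stability theorems, the coordinates of $y$ are also divided into two groups $\xi$ and $q$. Each group may contain both slow and fast coordinates. The vector $\xi$ is to converge to zero, while $q$ holds timers, modes and other bounded variables. Define
$$\Lambda_r(\xi,q)=(r\xi,q),\qquad B(y)=\{e:\ |e_\xi|\le|\xi|,\ |e_q|\le1\}.$$

**Assumption 1 (linear growth).** There are a compact set $Q$ and $L\ge1$ such that $q\in Q$ on $Y$, $F(y)\subset LB(y)$ on $C$, and $|g_\xi|\le L|\xi|$ for all $y\in D$, $v\in\mathcal V$ and $g\in G(y,v)$. $\square$

For $\delta\in(0,1/2]$, the *inflation* $S^\delta$ is defined as follows.

- $f\in F^\delta(y)$ if there are $y'\in y+\delta B(y)$ and $f'\in F(y')$ with $f\in f'+\delta B(y)$.
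- $g\in G^\delta(y,v)$ if there are $y'\in y+\delta B(y)$ and $g'\in G(y',v)$ with $g\in g'+\delta B(y)$, and with $g_x=x$ in case $g'_x=x'$.

The sets $C^\delta$ and $D^\delta$ are the domains of these maps, and they are closed. This is the usual inflation, except that a jump which leaves $x$ unchanged still does so. Without this exception, fast jumps would perturb $x$ at the rate $\delta/\varepsilon$.

The target set for $S^\delta$ is $\{\xi=0,\ q\in Q+\delta\mathbb B\}$. At the states of $S^\delta$, the distance to this set is $|\xi|$.

We write $S\subset S'$ for inclusion of both the flow maps and the jump maps. Since $B(y')\subset(1+b)B(y)$ whenever $y'\in y+bB(y)$, the definition gives
$$(S^a)^b\subset S^{a+b+ab}. \tag{2}$$

### 3.3 Dependence on the random input

**Assumption 2.** One of the following holds.

(i) For every $\kappa\in(0,1/2]$ there is a finite Borel partition $\mathcal P_\kappa$ of $\mathcal V$ such that $G(y,v)\subset G^\kappa(y,v')$ for all $y$, whenever $v$ and $v'$ lie in the same cell.

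(ii) $G(\Lambda_ry,v)=\Lambda_rG(y,v)$ for all $y$, $v$ and $r>0$. $\square$

Case (i) is automatic when $\mathcal V$ is finite, and so for every deterministic system. It also holds for a single-valued jump map $g$ if $\mathcal V$ is bounded, $g(y,v)-g(y,v')\in L|v-v'|B(y)$, and the validity of $g_x(y,v)=x$ does not depend on $v$. Case (ii) places no restriction on $\mu$. Neither case restricts the flows.

The *structural data* of $S$ are the two divisions of the coordinates, $Q$, $L$, $\mathcal V$ and $\mu$, together with the partitions in case (i), or with $(D,G)$ in case (ii).

## 4. Main Results

### 4.1 Uniform global stability in probability

**Definition 2.** A compact set $\mathcal A$ is *UGASp uniformly on* $(0,\varepsilon_0]$ if the following hold for every $\beta\in(0,1)$. The constants must be independent of $\varepsilon\in(0,\varepsilon_0]$ and of the random solution of $S_\varepsilon$.

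(C1) For each $r'>0$ there is $r>0$ such that $|y_0|_{\mathcal A}\le r$ implies $\mathbb P(\sup|\mathbf y|_{\mathcal A}\ge r')\le\beta$.

(C2) For each $r>0$ there is $r'>0$ for which the same implication holds.

(C3) For all $r,r'>0$ there is $T>0$ such that $|y_0|_{\mathcal A}\le r$ implies
$$\mathbb P\big(|\mathbf y(t,j)|_{\mathcal A}\ge r'\text{ for some }(t,j)\text{ with }t+\varepsilon j\ge T\big)\le\beta.\qquad\square$$

For each fixed $\varepsilon$, this implies UGASp as defined by Teel (2013).

**Theorem 1.** *If $S$ has a Foster pair with parameter $\varepsilon_0$, then $\mathcal A$ is UGASp uniformly on $(0,\varepsilon_0]$. If the pair is of power type, then for all $\varepsilon\in(0,\varepsilon_0]$ and $r>0$ every random solution satisfies*
$$\mathbb P\Big(\sup_{(t,j)}e^{(c_3/c_2)(t+\varepsilon j)}|\mathbf y(t,j)|_{\mathcal A}^p>r|y_0|_{\mathcal A}^p\Big)\le\frac{c_2}{c_1r}. \tag{3}$$
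*The same holds with an inflation $S^\delta$ in place of $S$.*

To compare with Poveda (2023, Theorem 1), we list what its hypotheses provide. There are a compact set $\mathcal A_x$ and an OSC, LB map $\mathcal M$, with $\mathcal M(x)\neq\emptyset$ for $(x,z)\in C$. The target is $\mathcal A=\{x\in\mathcal A_x,\ z\in\mathcal M(x)\}$. There are regular, locally Lipschitz functions $V(x)$ and $W(x,z)$. On $Y$ they are bounded above and below by $\mathcal K_\infty$ functions of $|x|_{\mathcal A_x}$ and $|z|_{\mathcal M(x)}$, respectively. On $C$ they satisfy
$$d_xV\le-k_x\varphi_x^2+k_3\varphi_x\varphi_z,\qquad d_zW\le-k_z\varphi_z^2,\qquad d_xW\le k_1\varphi_x\varphi_z+k_2\varphi_z^2. \tag{4}$$
Here the constants are positive, $\varphi_x(x)$ is continuous and positive definite with respect to $\mathcal A_x$, and $\varphi_z$ is a $\mathcal{PD}$ function of $|z|_{\mathcal M(x)}$. Finally, $E^*=(k_1V+k_3W)/(k_1+k_3)$ satisfies $\mathcal JE^*\le E^*-\hat\rho$ on $D$, where $\hat\rho$ is continuous and positive definite with respect to $\mathcal A$.

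**Corollary 1.** *Under these hypotheses, $(E^*,E^*)$ is a Foster pair for every parameter*
$$0<\varepsilon_0<\frac{k_xk_z}{k_2k_x+k_1k_3}.$$

Thus the earlier theorem falls within the case $U_0=U_1$ of Theorem 1.

**Remark 1.** Poveda (2023) prints $k_2k_z$ in place of $k_2k_x$, while Poveda and Abdelgalil (2025) use half of the value above. The printed formula cannot be kept. Consider $\dot x=1$, $\varepsilon\dot z=-z$ for $x\in[0,1]$, with $(x,z)^+=(0,3z/2)$ at $x=1$. The hypotheses hold with $\mathcal A_x=[0,1]$, $V=0$, $W=e^xz^2$, $k_z=2$, $k_2=e$, $k_1=k_3=1$ and any $k_x$. The printed threshold is then arbitrarily large, but the system is unstable for $\varepsilon>1/\ln(3/2)$.

The converse uses a form of UGASp that is uniform in the size of the state.

**Definition 3.** Let $R:(0,1)\to[1,\infty)$ and $T:(0,1)\to(0,\infty)$. The system $S^\delta_\varepsilon$ is *UGASp with linear gains $(R,T)$*, or *$(R,T)$-stable*, if for every random solution and every $\beta\in(0,1)$,
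$$\mathbb P\big(\sup|\xi(t,j)|>R(\beta)|\xi_0|\big)\le\beta,$$
$$\mathbb P\big(|\xi(t,j)|>\beta|\xi_0|\text{ for some }(t,j)\text{ with }t+\varepsilon j\ge T(\beta)\big)\le\beta.\qquad\square$$

No moment bound is assumed. If both $F$ and $G$ commute with the dilations $\Lambda_r$, rescaling solutions shows that the existence of such gains is equivalent to UGASp.

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) There are $\delta$, $\varepsilon_0$ and $(R,T)$ such that $S^\delta_\varepsilon$ is $(R,T)$-stable for all $\varepsilon\in(0,\varepsilon_0]$.*

*(b) There are $\delta$, $(R,T)$ and a sequence $\varepsilon_k\downarrow0$ such that each $S^\delta_{\varepsilon_k}$ is $(R,T)$-stable.*

*(c) Some inflation of $S$ has a Foster pair of power type.*

*In (c), the pair can be chosen of class $C^\infty$ on $\{\xi\ne0\}$.*

The implication (b)$\Rightarrow$(c) follows from a stronger statement.

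**Theorem 3.** *Fix structural data, $\delta\in(0,1/2]$ and gains $(R,T)$. There is $\bar\varepsilon>0$ with the following property. Let $S$ be any system satisfying Assumptions 1 and 2 with these structural data. If $S^\delta_\varepsilon$ is $(R,T)$-stable for a single $\varepsilon\in(0,\bar\varepsilon]$, then $S^{\delta/16}$ has a Foster pair of power type with parameter $\bar\varepsilon$, smooth on $\{\xi\neq0\}$. The exponent and constants of the pair do not depend on $S$. In particular, (3) holds for $S^{\delta/16}$ on all of $(0,\bar\varepsilon]$.*

For finitely valued inputs, $\bar\varepsilon$ depends on $(C,F,D,G)$ only through $Q$ and $L$. The proof does not give an explicit value.

**Example 1 (two functions are needed).** Let $x\in\mathbb R$ and $z=(a,\tau)\in\{1,-3\}\times[0,1]$. The flow is
$$\dot x=ax,\qquad \dot a=0,\qquad\varepsilon\dot\tau=1.$$
At $\tau=1$ the state jumps to $(x,v,0)$, where $v$ is uniform on $\{1,-3\}$. Take $\xi=x$, $q=z$, $\varepsilon_0=1/60$, and
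$$U_0=x^2,\qquad U_1=x^2\big(1+\varepsilon_0(2a+1)(1-\tau)\big).$$
Then $d_zU_0=0$ and $\mathcal JU_0=U_0$. Also,
$$\varepsilon_0^{-1}d_zU_1=-(2a+1)x^2,\qquad \max_i d_xU_i\le(2a+\tfrac12)x^2,\qquad \mathcal JU_1=U_1-\varepsilon_0x^2.$$
So $(U_0,U_1)$ is a Foster pair of power type. It remains one for small inflations: the two identities for $U_0$ persist exactly, and the strict inequalities persist by continuity and scaling in $x$.

Now suppose that a radially unbounded $E\ge0$ satisfies $\mathcal JE\le E$ and does not increase along the flows of both $S_\varepsilon$ and $S_{\varepsilon/5}$. Start with $x\ne0$, and use the parameter $\varepsilon$ while $a=1$ and $\varepsilon/5$ while $a=-3$. At the jump times, $E$ is a nonnegative supermartingale, hence almost surely bounded. But $\ln|x|$ is a random walk with mean step $\varepsilon/5>0$, a contradiction. Hence no choice of $V$ and $W$ satisfies the hypotheses of Theorem 1 or 2 in Poveda (2023) or in Poveda and Abdelgalil (2025).

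**Example 2 (robustness is needed).** Let $\dot x=1$ on $[0,1]$ and $\varepsilon\dot z=(-z_2,z_1)$. At $x=1$, let $x^+=0$ and $z^+=(2z_2,0)$. Assumptions 1 and 2 hold with $\xi=z$. The period map has eigenvalues $0$ and $2\sin(1/\varepsilon)$. For $1/\varepsilon=2\pi k$, the state $z$ vanishes after two jumps, with gains independent of $k$. For $1/\varepsilon=2\pi k+\pi/2$, the system is unstable. So (b) does not imply (a) if $\delta=0$ is allowed.

### 4.2 Uniform global recurrence

An open set $\mathcal O$ is uniformly globally recurrent if, with high probability, solutions stop or reach $\mathcal O$ within a uniform time (Teel, 2013). Let $S_{\mathcal O}$ be $S$ with the flow and jump sets $C\setminus\mathcal O$ and $D\setminus\mathcal O$. A solution of $S$ solves $S_{\mathcal O}$ for as long as it avoids $\mathcal O$. Item (a) below is therefore a robust and $\varepsilon$-uniform form of recurrence. Here there is no coordinate $\xi$, and inflations use $B(y)=\mathbb B$.

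**Theorem 4.** *Suppose that $Y$ is bounded and $\mathcal O$ is open. The following are equivalent.*

*(a) There are $\delta$, $\varepsilon_0$ and $T:(0,1)\to(0,\infty)$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $\beta\in(0,1)$, every random solution of $(S_{\mathcal O})^\delta_\varepsilon$ reaches a time with $t+\varepsilon j\ge T(\beta)$ with probability at most $\beta$.*

*(b) The same holds along some sequence $\varepsilon_k\downarrow0$.*

*(c) For some $\delta$ and $\varepsilon_0$, there are smooth $U_0,U_1\ge0$ that satisfy (P2) and (P3), with $\rho\equiv1$, on the whole flow and jump sets of $(S_{\mathcal O})^\delta$.*

## 5. Proofs

We first settle measurability. The graph of $G$ is Borel, so the graph of $G^\delta$ is analytic. For continuous $U$, the supremum in $\mathcal JU$ is therefore universally measurable, and where finite it has universally measurable near-maximizers (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50).

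For fixed $y\in D^\delta$, such a selection is Borel outside a Borel $\mu$-null set. On that set, replace it by $g'(v)+y-y'$, where $y'\in D\cap(y+\delta B(y))$ and $g'$ is a Borel selection of $G(y',\cdot)$. Thus, for the inflations used below,
$$\mathcal JU(y)=\sup\Big\{\int U(g(v))\,\mu(dv):\ g\text{ is a Borel selection of }G^\delta(y,\cdot)\Big\}. \tag{5}$$

### 5.1 Sufficiency

**Proof of Theorem 1.** Put $\theta=\varepsilon/\varepsilon_0$ and $E=(1-\theta)U_0+\theta U_1$. Then $E$ satisfies (P1). By sublinearity, (P2) and (P3),
$$E^\circ(y;f^\varepsilon)\le\max_i d_xU_i+\frac{\theta}{\varepsilon}d_zU_1\le-\rho,\qquad \mathcal JE\le E-\varepsilon\rho. \tag{6}$$
Along a flow, $E$ is continuous, vanishes exactly on $\mathcal A$, and decreases at a rate of at least $\rho$ while it is positive. In particular, it is nonincreasing.

Solutions starting outside $C\cup D$ are trivial, so let $y_0\in C\cup D$. Let $Z_j$ and $Z_j'$ be the initial value and the infimum of $E(\mathbf y)$ on the $j$-th flow interval. Set both to zero if that interval is empty. Both are $\mathcal F_j$-measurable.

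Let $H_j\in\mathcal F_j$ be the event that this interval has a last point and that the state $y_j'$ at that point lies in $D$. Since $\mathbf v_{j+1}$ is independent of $\mathcal F_j$,
$$Z_j'\le Z_j-\int\rho(|\mathbf y(t,j)|_{\mathcal A})\,dt,\qquad \mathbb E[Z_{j+1}\mid\mathcal F_j]\le Z_j'-\varepsilon\,\mathbb I_{H_j}\,\rho(|y_j'|_{\mathcal A}).$$
So $Z_0,Z_0',Z_1,Z_1',\dots$ is a nonnegative supermartingale. The maximal inequality and summation give, for $b>0$,
$$\mathbb P\big(\sup E(\mathbf y)\ge b\big)\le \frac{E(y_0)}b,\qquad \mathbb E\Big[\int\rho\,dt+\varepsilon\sum_{\text{jumps}}\rho\Big]\le E(y_0). \tag{7}$$
The first bound and (P1) give (C1) and (C2).

For (C3), set $a=\beta\alpha_1(r')/3$ and $b=3\alpha_2(r)/\beta$. By (P1) there is $m>0$, independent of $\varepsilon$, such that $\rho\ge m$ at the points of $C\cup D$ where $a\le E\le b$. Let $T=3\alpha_2(r)/(m\beta)$. Each of the following events has probability at most $\beta/3$.

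- $E$ exceeds $b$. This follows from (7).
- $E$ stays in $[a,b]$ up to a time with $t+\varepsilon j\ge T$. This follows from (7) and Markov's inequality.
- $E$ falls below $a$ and later reaches $\alpha_1(r')$. This follows from the maximal inequality, applied from the first index at which the supermartingale is below $a$.

Outside these events, $|\mathbf y(t,j)|_{\mathcal A}<r'$ whenever $t+\varepsilon j\ge T$. This proves (C3).

For a pair of power type, put $\lambda=c_3/c_2$. Then (6) gives $E^\circ\le-\lambda E$ and $\mathcal JE\le e^{-\lambda\varepsilon}E$. The same supermartingale argument applies to $e^{\lambda(t+\varepsilon j)}E$, and the maximal inequality gives (3).

We used only that $C$ and $D$ are closed and that $G$ has an analytic graph. The proof therefore covers inflations. $\blacksquare$

**Proof of Corollary 1.** Because $\mathcal M$ is OSC and LB, the two limits $|x|_{\mathcal A_x}\to0$ and $|z|_{\mathcal M(x)}\to0$ together imply $|y|_{\mathcal A}\to0$. Also, $y$ is bounded when both quantities are bounded. This gives the lower bound in (P1). The upper bound holds because $E^*$ is continuous and vanishes on $(C\cup D)\cap\mathcal A$.

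By (4), $d_zE^*\le0$ and
$$(k_1+k_3)\big(d_xE^*+\varepsilon_0^{-1}d_zE^*\big)\le-k_1k_x\varphi_x^2+2k_1k_3\varphi_x\varphi_z-k_3\Big(\frac{k_z}{\varepsilon_0}-k_2\Big)\varphi_z^2 .$$
This quadratic form is negative definite in the stated range of $\varepsilon_0$. By the first paragraph, $\varphi_x^2+\varphi_z^2$ is bounded away from zero on compact subsets of $C\setminus\mathcal A$. The same is true of $\hat\rho$ on $D\setminus\mathcal A$. Hence a single $\rho\in\mathcal{PD}$ serves in both (P2) and (P3). $\blacksquare$

### 5.2 A value function with bounds independent of $\varepsilon$

In Sections 5.2–5.6, fix the structural data, $\delta$ and $(R,T)$. Let $\mathfrak S$ be the class of systems satisfying Assumptions 1 and 2 with these structural data. All constants depend only on the fixed objects.

Given $S\in\mathfrak S$ and $\varepsilon\in(0,1]$, we define two kinds of *moves*.

- A *flow move* is a pair $(f,s)\in\mathbb R^n\times(0,\varepsilon]$. It has increment $\Delta=sf^\varepsilon$ and duration $s$. It is feasible at $y$ if $f\in F^\delta(y+tf^\varepsilon)$ for all $t\in[0,s]$.
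- A *jump move* is a Borel increment $\Delta:\mathcal V\to\mathbb R^n$. It has duration $\varepsilon$. It is feasible at $y$ if $y+\Delta(v)\in G^\delta(y,v)$ for all $v\in\mathcal V$.

For a move $m$, write $\Delta_m$ for its increment, $s_m$ for its duration, and $O_m$ for the interior of the set of points at which it is feasible.

**Lemma 1.** *There are $p,\lambda\in(0,1]$ with the following property. If $S\in\mathfrak S$, $\varepsilon\le1$ and $S^\delta_\varepsilon$ is $(R,T)$-stable, then there is a lower semicontinuous $\Psi$ on $\mathbb R^n$ with $|\xi|^p\le\Psi\le12|\xi|^p$ and*
$$e^{\lambda s_m}\int\Psi(y+\Delta_m(v))\,\mu(dv)\le\Psi(y)\quad\text{for all moves }m\text{ and all }y\in O_m. \tag{8}$$

**Proof.** A *strategy* makes a bounded number of moves, taken from a countable family. At each stage it either stops or selects a move $m$ whose set $O_m$ contains the current state. The choice is a Borel function of the past. The $j$-th jump move uses $\mathbf v_j$. A strategy thus generates a random solution of $S^\delta_\varepsilon$, whose accumulated duration $\tau$ equals $t+\varepsilon j$. Conditionally on the past at a stopping index, the remaining moves again form a strategy.

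*Step 1: a moment bound.* By Assumption 1, one move multiplies $|\xi|$ by at most $\Gamma=2L+2$. Let $M$ be the maximum of $|\xi|$ over the stages, and put $R_0=R(1/2)$. Restart the strategy each time $|\xi|$ exceeds $R_0$ times its value at the previous restart. Each further restart has conditional probability at most $1/2$, so
$$\mathbb P\big(M>(\Gamma R_0)^k|\xi_0|\big)\le2^{-k}.$$
Choose $p\in(0,1]$ with $(\Gamma R_0)^{2p}\le3/2$. Summing the tail gives $\mathbb EM^{2p}\le9|\xi_0|^{2p}$, and hence $\mathbb EM^p\le3|\xi_0|^p$.

*Step 2: exponential decay.* Choose $\beta$ with $\beta^p+3\sqrt\beta\le1/4$. Put $T_0=T(\beta)$ and $\lambda=\ln2/(T_0+1)$. Let $i_0=0$, and let $i_{l+1}$ be the first stage at which $\tau\ge\tau_{i_l}+T_0$, if there is one. By Definition 3 and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\xi_{i_1}|^p;\ i_1\text{ exists}\big]\le(\beta^p+3\sqrt\beta)|\xi_0|^p\le\tfrac14|\xi_0|^p.$$
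Iteration gives the bound $4^{-l}|\xi_0|^p$ at stage $i_l$. Durations are at most 1. So if $i_l$ is the last of these stages, the total duration is at most $(l+1)(T_0+1)$. Applying Step 1 after $i_l$, we obtain for every strategy
$$\mathbb E\big[e^{\lambda\tau_{\rm end}}|\xi_{\rm end}|^p\big]\le\sum_{l\ge0}2^{l+1}\cdot3\cdot4^{-l}|\xi_0|^p=12|\xi_0|^p. \tag{9}$$

*Step 3: value iteration.* Put $\Psi_0=|\xi|^p$ and
$$\Psi_{k+1}(y)=\max\Big\{|\xi|^p,\ \sup_m\ \mathbb I_{O_m}(y)\,e^{\lambda s_m}\!\int\Psi_k(y+\Delta_m(v))\,\mu(dv)\Big\}.$$
These functions increase with $k$ and satisfy $\Psi_k\le(e\Gamma)^k|\xi|^p$. By induction and Fatou's lemma, every function in the supremum is lower semicontinuous.

By the Lindelöf property, a supremum of lower semicontinuous functions on $\mathbb R^n$ equals the supremum of a countable subfamily. Hence one countable family of moves produces all the $\Psi_k$. At each stage, choose the first nearly optimal option in a fixed enumeration. This is a Borel rule, and it gives strategies whose payoff in (9) is arbitrarily close to $\Psi_k(y_0)$. Thus $\Psi_k\le12|\xi|^p$.

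Set $\Psi=\sup_k\Psi_k$. Monotone convergence gives (8). $\blacksquare$

### 5.3 Smoothing and passage to the singular limit

Choose an integer $N$ with $2^{Np/2}\ge120$, and put
$$A_i=\{y:\ 2^{-N-i}\le|\xi|\le2^{N+i}\},\qquad A=A_0,\qquad\sigma=\delta\,2^{-N-3}.$$
Fix a smooth probability density $\psi$ supported in $\sigma\mathbb B$. Let $\mathcal W$ be the set of smooth functions $w$ on $\mathbb R^n$ that satisfy
$$\tfrac12(1+|\xi|^p)\le w\le12(1+|\xi|^p),\qquad|\partial^\gamma w|\le12\|\partial^\gamma\psi\|_{L^1}(1+|\xi|^p)\quad(|\gamma|\ge1). \tag{10}$$
This set is convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence of all derivatives.

For $\varepsilon\ge0$, call $w$ *$(\varepsilon,\ell)$-decreasing* for a system on a set if
$$d_zw+\varepsilon\,d_xw\le-\varepsilon\ell w,\qquad\mathcal Jw\le(1-\varepsilon\ell)w. \tag{11}$$
The first inequality is required at the flow points of that set, for all $f$ in the flow map. The second is required at its jump points.

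**Lemma 2.** *Under the hypotheses of Lemma 1, some $w\in\mathcal W$ is $(\varepsilon,\lambda_1)$-decreasing for $S^{\delta/4}$ on $A$, where $\lambda_1=2^{-N-3}\lambda$.*

**Proof.** Let $u(y)=\int\Psi(y+e)\psi(e)\,de$ and $w=1+u$. Since $p\le1$ and $\sigma^p\le1/2$, the bounds on $\Psi$ give (10).

Let $y\in A$. If $|e|\le2\sigma$, then $e\in\frac\delta2B(y+e)$. By (2),
$$F^{\delta/4}(y)\subset F^\delta(y+e),\qquad G^{\delta/4}(y,v)+e\subset G^\delta(y+e,v).$$
The second inclusion uses the fact that translating both ends of a jump preserves the property of fixing $x$.

It follows that $y+\sigma\mathbb B\subset O_m$ for each of these moves:

- the flow moves $(f,s)$ with $f\in F^{\delta/4}(y)$ and $s$ small;
- the jump moves $g(\cdot)-y$, where $g$ is a Borel selection of $G^{\delta/4}(y,\cdot)$.

Apply (8) at $y+e$ and integrate against $\psi$. This gives
$$e^{\lambda s}u(y+sf^\varepsilon)\le u(y),\qquad e^{\lambda\varepsilon}\int u(g(v))\,\mu(dv)\le u(y).$$
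Letting $s\downarrow0$ and using (5), we get
$$d_zu+\varepsilon d_xu\le-\varepsilon\lambda u,\qquad \mathcal Ju\le(1-\varepsilon\lambda/2)u.$$
On $A$ we have $u\ge2^{-N-1}$, so $u\ge2^{-N-2}w$. This proves (11) with $\ell=\lambda_1$. $\blacksquare$

The set $\mathcal W$ does not depend on $\varepsilon$, although the velocities are of order $1/\varepsilon$. The next lemma uses this to show that two functions are enough.

**Lemma 3.** *For $\Sigma\in\mathfrak S$, let $I(\Sigma)$ be the set of $\varepsilon\in(0,1]$ for which some $w\in\mathcal W$ is $(\varepsilon,\lambda_1)$-decreasing for $\Sigma^{\delta/8}$ on $A$. Suppose that $\inf I(\Sigma)=0$, and put $\lambda_2=\lambda_1/2$. Then there are $\varepsilon_\Sigma>0$ and an affine map $\varepsilon\mapsto w^\varepsilon$ from $[0,\varepsilon_\Sigma]$ to $\mathcal W$ such that each $w^\varepsilon$ is $(\varepsilon,\lambda_2)$-decreasing for $\Sigma^{\delta/8}$ on $A$.*

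**Proof.** Take $\varepsilon_k\in I(\Sigma)$ tending to zero, with corresponding functions $w_k$. Pass to a subsequence along which $w_k\to w^0$ in $\mathcal W$. The flow and jump points in $A$, their flow vectors and their jump images form bounded sets. We may therefore pass to the limit in (11), obtaining
$$d_zw^0\le0,\qquad\mathcal Jw^0\le w^0 .$$

Fix $k$. For $\varepsilon\in[0,\varepsilon_k]$, put $\theta=\varepsilon/\varepsilon_k$ and $w^\varepsilon=(1-\theta)w^0+\theta w_k$. Then
$$\begin{aligned}d_zw^\varepsilon+\varepsilon d_xw^\varepsilon&\le\theta\,(d_zw_k+\varepsilon_kd_xw_k)+\varepsilon(1-\theta)\,d_x(w^0-w_k)\\&\le\varepsilon\big(-\lambda_1w_k+|d_x(w^0-w_k)|\big),\end{aligned}$$
and
$$\mathcal Jw^\varepsilon\le w^\varepsilon-\varepsilon\lambda_1w_k .$$
We have $w_k\ge1/2$, while $w_k-w^0$ and its gradient tend to zero uniformly on bounded sets. For one sufficiently large $k$, these inequalities imply (11) with $\ell=\lambda_2$, for all $\varepsilon\in[0,\varepsilon_k]$. Take $\varepsilon_\Sigma=\varepsilon_k$. $\blacksquare$

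### 5.4 Finitely many local types

Lemma 3 concerns one annulus, and its threshold depends on the system. We need a common threshold for all scales and all systems.

**Lemma 4.** *The class $\mathfrak S$ can be divided into finitely many types so that, whenever $S$ and $\Sigma$ have the same type,*
$$S^b\subset\Sigma^{b+\delta/16}\quad\text{on }A,\qquad 0<b\le\delta/4. \tag{12}$$

**Proof.** Put $\kappa=\delta/128$. Partition $\mathbb R^{2n}$ by a grid of cubes of diameter at most $\kappa2^{-N-2}$. The type of $S$ records which cubes meet
$$\{(y,f):\ y\in A_2,\ f\in F(y)\}.$$
In case (i) of Assumption 2, also fix a point $v_P$ in each cell $P$ of $\mathcal P_\kappa$. For each $P$, record which cubes meet
$$\{(y,g):\ y\in A_2,\ g\in G(y,v_P)\},$$
and which cubes meet the part of this set where $g_x\ne x$. By Assumption 1, all these sets lie in one bounded set. So there are finitely many types.

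Let $S$ and $\Sigma$ have the same type. For $y\in A_2$, the set $\kappa B(y)$ contains the ball of radius $\kappa2^{-N-2}$. Hence $F_S\subset F_\Sigma^\kappa$ on $A_2$.

In case (i) we also have $G_S(\cdot,v_P)\subset G_\Sigma^\kappa(\cdot,v_P)$ on $A_2$. Indeed, a jump of $S$ that changes $x$ can be matched with a jump of $\Sigma$ in the same cube that also changes $x$. A jump that fixes $x$ meets the side condition of the inflation automatically.

For $y\in A_1$ and $v\in P$, combine this inclusion with Assumption 2 for both systems and with (2):
$$G_S(y,v)\subset G_S^\kappa(y,v_P)\subset(G_\Sigma^\kappa)^\kappa(y,v_P)\subset((G_\Sigma^\kappa)^\kappa)^\kappa(y,v)\subset G_\Sigma^{4\kappa}(y,v).$$
In case (ii) the two jump maps are equal. In both cases, $S\subset\Sigma^{\delta/32}$ on $A_1$.

The data of $S^b$ on $A$ involve only the data of $S$ on $A_1$. Another application of (2) gives (12). $\blacksquare$

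### 5.5 Gluing across scales

For $k\in\mathbb Z$, let $S_{[k]}$ be the system with flow map $\Lambda_{2^{-k}}F(\Lambda_{2^k}y)$ and jump map $\Lambda_{2^{-k}}G(\Lambda_{2^k}y,v)$. Since $B(\Lambda_ry)=\Lambda_rB(y)$, this rescaling commutes with inflation. It preserves membership in $\mathfrak S$ and $(R,T)$-stability.

Fix a smooth convex function $\chi$ with $\chi(1)=1$, with $\chi'<0$ on $(-\infty,2)$, and with $\chi=0$ on $[2,\infty)$. Given a sequence $(w_k)_{k\in\mathbb Z}$ in $\mathcal W$, put
$$h_k(y)=2^{kp/2}w_k(\Lambda_{2^{-k}}y).$$
For $\xi\ne0$, define $U(y)>0$ by
$$\sum_{k\in\mathbb Z}\chi\big(h_k(y)/U(y)\big)=1. \tag{13}$$
Set $U=0$ where $\xi=0$.

**Lemma 5.** *The function $U$ is well defined and continuous. It is smooth on $\{\xi\ne0\}$ and satisfies*
$$\tfrac12|\xi|^{p/2}\le U\le30|\xi|^{p/2}. \tag{14}$$
*Only indices $k$ with $\Lambda_{2^{-k}}y\in A$ contribute to (13). If each $w_k$ is $(\varepsilon,\ell)$-decreasing for $S_{[k]}^b$ on $A$, then $U$ is $(\varepsilon,\ell)$-decreasing for $S^b$ on $\{\xi\ne0\}$.*

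**Proof.** Put $r_k=2^{-k}|\xi|$. By (10),
$$\tfrac12\le\frac{h_k(y)}{|\xi|^{p/2}\,(r_k^{p/2}+r_k^{-p/2})}\le12 .$$
So the sum in (13) is locally finite, and $h=\min_kh_k(y)$ lies in $[\,|\xi|^{p/2},30|\xi|^{p/2}]$.

As a function of $U$, the sum is continuous, and it is strictly increasing where it is positive. It is zero at $U=h/2$ and at least one at $U=h$. This gives existence, uniqueness and (14). The implicit function theorem gives smoothness.

A contributing index has $h_k<2U\le60|\xi|^{p/2}$. Hence $r_k^{\pm p/2}<120$, and so $\Lambda_{2^{-k}}y\in A$.

Now fix $y$ with $\xi\ne0$, and set
$$t_k=\frac{h_k(y)}{U(y)},\qquad b_k=-\chi'(t_k),\qquad \pi_k=\frac{b_k}{\sum_ib_it_i}.$$
The weights $\pi_k$ are nonnegative and vanish except at contributing indices. For any $g$ with $g_\xi\ne0$, convexity of $\chi$ gives
$$1=\sum_k\chi\Big(\frac{h_k(g)}{U(g)}\Big)\ge1-\sum_kb_k\Big(\frac{h_k(g)}{U(g)}-t_k\Big).$$
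Therefore $U(g)\le\sum_k\pi_kh_k(g)$. This inequality also holds when $g_\xi=0$, and it is an equality at $g=y$. Consequently,
$$U(y)=\sum_k\pi_kh_k(y),\qquad\nabla U(y)=\sum_k\pi_k\nabla h_k(y),\qquad\mathcal JU(y)\le\sum_k\pi_k\mathcal Jh_k(y).$$
By rescaling, each contributing $h_k$ satisfies (11) for $S^b$ at $y$. Hence $U$ does too. $\blacksquare$

### 5.6 The converse stability theorems

**Proof of Theorem 3.** Choose a representative $\Sigma$ of each type. Call the type *good* if $\inf I(\Sigma)=0$, with the convention $\inf\emptyset=\infty$. For each good type, fix a family $w_\Sigma^\varepsilon$ given by Lemma 3. There are finitely many types, so we can choose $\varepsilon_*\in(0,1]$ with
$$\varepsilon_*\le\varepsilon_\Sigma\ \text{ for every good type},\qquad\varepsilon_*<\inf I(\Sigma)\ \text{ for every other type}.$$

*Step 1: choice of $\bar\varepsilon$.* Let $(\Sigma_k)_{k\in\mathbb Z}$ be any sequence of good representatives. For $\varepsilon\in[0,\varepsilon_*]$, let $U^\varepsilon$ be the function (13) built from $w_k=w^\varepsilon_{\Sigma_k}$.

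Fix $l\in\mathbb Z$. On the shell $\{1/2<|\xi|<4\}$, the function $2^{-lp/2}U^\varepsilon\circ\Lambda_{2^l}$ is given by (13) for the shifted sequence. By Lemma 5, it depends only on the word $(\Sigma_{l+i})_{|i|\le N+2}$. There are finitely many such words. For each of them, the implicit function theorem shows that the function is jointly smooth in $(\varepsilon,y)$.

Its gradient is therefore Lipschitz in $\varepsilon$ on the compact set $\{1\le|\xi|\le2,\ q\in Q+\mathbb B\}$, with a constant independent of $l$ and of the sequence. Scaling back, we obtain a constant $K>0$, independent of the sequence, such that
$$|d_x(U^\varepsilon-U^0)|\le K\varepsilon|\xi|^{p/2}\qquad\text{for }\xi\ne0,\ q\in Q+\mathbb B,\ f\in(2L+1)B(y). \tag{15}$$
These conditions cover the flow data of every inflation. Put
$$\bar\varepsilon=\min\{\varepsilon_*,\ \lambda_2/(4K)\}.$$
If there are no good types, take $K=1$.

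*Step 2: every scale has a good type.* Suppose that $S^\delta_\varepsilon$ is $(R,T)$-stable for one $\varepsilon\le\bar\varepsilon$. Let $\Sigma_k$ represent the type of $S_{[k]}$. Lemma 2 gives an element of $\mathcal W$ that is $(\varepsilon,\lambda_1)$-decreasing for $S_{[k]}^{\delta/4}$ on $A$. By (12), $\Sigma_k^{\delta/8}\subset S_{[k]}^{\delta/4}$ on $A$. Hence $\varepsilon\in I(\Sigma_k)$, and the choice of $\varepsilon_*$ forces $\Sigma_k$ to be good.

*Step 3: the pair.* By (12) again, $S_{[k]}^{\delta/16}\subset\Sigma_k^{\delta/8}$ on $A$. Use the sequence $(\Sigma_k)$ in Step 1, and set $U_0=U^0$ and $U_1=U^{\bar\varepsilon}$. Lemmas 3 and 5 give, for $S^{\delta/16}$ on $\{\xi\ne0\}$,
$$d_zU_0\le0,\qquad\mathcal JU_0\le U_0,$$
$$d_xU_1+\bar\varepsilon^{-1}d_zU_1\le-\lambda_2U_1,\qquad\mathcal JU_1\le(1-\bar\varepsilon\lambda_2)U_1 .$$
The jump inequalities also hold at $\xi=0$, where both sides vanish. By (14) and (15),
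$$\max\{d_xU_0,d_xU_1\}+\bar\varepsilon^{-1}d_zU_1\le\Big(-\frac{\lambda_2}2+K\bar\varepsilon\Big)|\xi|^{p/2}\le-\frac{\lambda_2}4|\xi|^{p/2}.$$
So $(U_0,U_1)$ is a Foster pair of power type, with exponent $p/2$ and constants $c_1=1/2$, $c_2=30$ and $c_3=\lambda_2/4$. $\blacksquare$

**Proof of Theorem 2.** The implication (a)$\Rightarrow$(b) is immediate, and (b)$\Rightarrow$(c) follows from Theorem 3. If (c) holds with exponent $p$, then (3) gives (a) with
$$R(\beta)=\Big(\frac{c_2}{c_1\beta}\Big)^{1/p},\qquad T(\beta)=\frac{c_2}{c_3}\ln\frac{c_2}{c_1\beta^{1+p}}.\qquad\blacksquare$$

### 5.7 Recurrence

**Proof of Theorem 4.** Again (a)$\Rightarrow$(b) is immediate.

Assume (c). The derivation of (7), with $\rho\equiv1$, bounds the expected final value of $t+\varepsilon j$ by the maximum of $U_0$ and $U_1$ on the compact inflated flow and jump sets. Markov's inequality gives (a).

Assume (b). We apply the proofs of Lemmas 1–3 to $S_{\mathcal O}$, with $|\xi|^p$ replaced by $1$ and $A=\mathbb R^n$. The changes are as follows.

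- In Lemma 1, Step 1 is not needed. With $T_0=T(1/4)$, the stage $i_l$ exists with probability at most $4^{-l}$. This gives (9), and so $1\le\Psi\le12$.
- In Lemma 2, take $\sigma=\delta/4$. Then $u\ge w/2$, so we may take $\lambda_1=\lambda/4$.
- Lemma 3 uses only boundedness of the inflated data. This holds because $Y$ is bounded and $F$ is LB.

We obtain an affine family of smooth functions $w^\varepsilon\ge1$, defined for small $\varepsilon\ge0$, such that $w^\varepsilon$ is $(\varepsilon,\lambda_2)$-decreasing for $(S_{\mathcal O})^{\delta/8}$ everywhere. Choose $\varepsilon_0>0$ so small that $|d_x(w^{\varepsilon_0}-w^0)|\le\lambda_2/2$ on the inflated flow data. Then $U_0=2w^0/\lambda_2$ and $U_1=2w^{\varepsilon_0}/\lambda_2$ satisfy (c). $\blacksquare$

## 6. Conclusions

A composite Foster function with a fixed weight can miss robustly stable singularly perturbed SHDS. A weight proportional to $\varepsilon$ gives a more general sufficient condition. Under Assumptions 1 and 2, this condition is also necessary for robust stability with $\varepsilon$-independent linear gains, and one sufficiently small value of $\varepsilon$ already establishes that property. The same certificates characterize robust $\varepsilon$-uniform recurrence on bounded state spaces. We have not proved a converse for nonlinear gains or without Assumption 2, and an explicit estimate of $\bar\varepsilon$ remains to be found.
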